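# A Short Proof of the Rademacher Bound for Variational Inference on the Final-Layer Output

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Khardon (2024) bound the Rademacher complexity of variational inference on the final-layer output (VIFO) by $2L_0\max\{1,L_1\}K$ times that of the underlying network. We give a short, self-contained proof. It fixes one Gaussian noise vector for the whole dataset and applies one elementary contraction step twice. With the usual definition of the complexity of a vector-valued class, this proves the full statement with a factor that is never larger. The original paper does not specify that definition, and its proof suggests a stronger reading in terms of single outputs. We show that the corollary on which that proof rests is false. For the stronger reading we recover the stated constant for both likelihoods treated in that paper, but for an arbitrary Lipschitz log-likelihood we obtain only $2.55$ in place of $2$.

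## 1 Introduction

A Bayesian neural network usually places a distribution on its weights. VIFO (Wei and Khardon, 2024) instead lets deterministic networks produce the mean and standard deviation of a Gaussian output. Its generalization can therefore be studied with the tools used for deterministic networks. Theorem 4.5 of that paper, which the authors call their main result, bounds the Rademacher complexity of the VIFO loss by a multiple of the complexity of the network.

The original argument has three stages: a contraction lemma in two variables, an extension to many variables, and a Lipschitz estimate for the expected loss. One can replace the first two stages by the vector contraction inequality of Maurer (2016), whose proof in turn needs a Khintchine inequality.

We observe that the expected loss need not be analyzed at all. If all examples share the same noise vector, then for each value of that vector VIFO is a deterministic model. The factor $K$ in the theorem also leaves room to work in the maximum norm. Contraction in that norm is elementary, because the distance between two outputs is attained in one coordinate, and one random sign detects it.

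This gives three results. First, we prove the theorem with no Khintchine inequality, no induction on the output dimension, and no Lipschitz estimate for the expected loss. Second, we give a counterexample with two data points to Corollary 4.4 of Wei and Khardon, so their argument needs repair. Third, we derive bounds in terms of single outputs. These match the stated constant for classification and regression, but in general they exceed it by a factor of up to $1.28$.

## 2 VIFO

We need only the loss of the model. Let $\mathcal H=\{f_W: W\in\mathcal W\}$ be a nonempty class of networks with outputs in $\mathbb R^K$. Let $g:\mathbb R\to\mathbb R^+$ be a link function, applied coordinatewise. A pair $W=(W_1,W_2)\in\mathcal W^2$ defines
$$
q_W(z|x)=\mathcal N\big(z\,\big|\,f_{W_1}(x),\ \mathrm{diag}(g(f_{W_2}(x))^2)\big),
\qquad
l(W,(x,y))=\mathbb E_{q_W(z|x)}[-\log p(y|z)].
$$

Fix a dataset $S=((x_i,y_i))_{i=1}^N$ and write
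$$
\mu_i=f_{W_1}(x_i),\qquad s_i=g(f_{W_2}(x_i)),\qquad \psi_i(z)=-\log p(y_i|z).
$$
With $\odot$ denoting the coordinatewise product, reparametrization gives
$$
l(W,(x_i,y_i))=\mathbb E_\epsilon\,\psi_i(\mu_i+\epsilon\odot s_i),\qquad \epsilon\sim\mathcal N(0,I_K). \tag{1}
$$
By linearity of expectation, a single $\epsilon$ can be used for all $i$.

## 3 Rademacher Complexity of VIFO

This section states the bound and the one lemma behind it. The assumptions are those of Wei and Khardon.

**Assumption 3.1.** For all $y,z,z'$, we have $|\log p(y|z)-\log p(y|z')|\le L_0\|z-z'\|_2$.

**Assumption 3.2.** For all real $a,a'$, we have $|g(a)-g(a')|\le L_1|a-a'|$.

Throughout, $\sigma_i$ and $\sigma_{ik}$ are independent uniform signs. For $A\subseteq\mathbb R^N$, let $R(A)=\frac1N\mathbb E\sup_{a\in A}\sum_i\sigma_ia_i$. Suprema may be infinite, and $0\cdot\infty=0$. The quantity to be bounded is
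$$
R_{\rm VIFO}:=R(l\circ(\mathcal H\times\mathcal H)\circ S)=\frac1N\,\mathbb E\sup_{W\in\mathcal W^2}\sum_i\sigma_i\,l(W,(x_i,y_i)).
$$

Wei and Khardon define $R$ only for scalar classes, whereas $\mathcal H$ is vector-valued. We use the usual extension, with one sign for each example and output (Maurer, 2016; Lei and Xie, 2026):
$$
R(\mathcal H\circ S)=\frac1N\,\mathbb E\sup_{W\in\mathcal W}\sum_{i=1}^N\sum_{k=1}^K\sigma_{ik}f_W(x_i)_k. \tag{2}
$$
Section 4 treats the alternative of measuring each output separately. The two agree when $K=1$.

**Lemma 3.3.** *Let $T$ be a nonempty set. For $i=1,\dots,n$, let $\phi_i:T\to\mathbb R$ and $u_i:T\to\mathbb R^d$ satisfy*
$$
\phi_i(t)-\phi_i(t')\le L\|u_i(t)-u_i(t')\|_\infty\qquad\text{for all }t,t'\in T.
$$
*Then*
$$
\mathbb E\sup_{t}\sum_i\sigma_i\phi_i(t)\le L\,\mathbb E\sup_t\sum_{i,k}\sigma_{ik}u_i(t)_k .
$$

One application of the lemma removes the likelihood, and a second removes the link function.

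**Theorem 3.4.** *Under Assumptions 3.1 and 3.2, for every $K\ge1$,*
$$
R_{\rm VIFO}\le L_0\big(\sqrt K+L_1K\big)\,R(\mathcal H\circ S)\le 2L_0\max\{1,L_1\}K\cdot R(\mathcal H\circ S).
$$

Appendix A.1 contains both proofs in full and does not depend on the remaining sections. The outer inequality is Theorem 4.5 of Wei and Khardon under definition (2). Models in which $W_1$ and $W_2$ share parameters form a subclass and satisfy the same bound.

## 4 Bounds through Single Outputs

We next consider the stronger reading of the theorem. Define
$$
R_k=R\big(\{(f_W(x_i)_k)_{i=1}^N:W\in\mathcal W\}\big),\qquad r=\max_kR_k .
$$
Jensen's inequality gives $r\le R(\mathcal H\circ S)$, and splitting the supremum in (2) gives $R(\mathcal H\circ S)\le\sum_kR_k\le Kr$. The original proof treats all outputs as members of one scalar class. Such a class has complexity at least $r$, so this reading would follow from
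$$
R_{\rm VIFO}\le 2L_0\max\{1,L_1\}K\,r. \tag{3}
$$

That proof uses its Corollary 4.4, which asserts $R(\phi(A^d))\le LdR(A)$ whenever $\phi:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz in the $\ell_1$ norm. Here $\phi(A^d)$ consists of the vectors $(\phi(a^1_i,\dots,a^d_i))_{i=1}^N$ with $a^1,\dots,a^d\in A$. The assertion is false.

**Theorem 4.1.** *There are a two-point set $A\subset\mathbb R^2$ and a function $\phi:\mathbb R^3\to\mathbb R$, 1-Lipschitz in the $\ell_1$ norm, such that $R(A)=\frac12$ and $R(\phi(A^3))\ge2>3R(A)$.*

Adding two copies of $\phi$ in disjoint variables gives a counterexample with $d=6$. The failure therefore includes a dimension of the form $d=2K$, as used for VIFO.

The derivation of the corollary already has a gap in Lemma 4.3 of that paper. Its proof replaces the nonlinear term of one example by splitting a supremum over two variables. This split is unavailable while another example still couples those variables.

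Theorem 4.1 does not refute (3), since Assumption 3.1 concerns the Euclidean norm. The argument for Theorem 3.4 recovers most of (3). Let $\gamma=\sqrt{2/\pi}<0.8$.

**Theorem 4.2.** *Under Assumptions 3.1 and 3.2,*
$$
R_{\rm VIFO}\le\Lambda\,(1+\gamma L_1)\sum_{k=1}^KR_k, \tag{4}
$$
*where $\Lambda$ can be either $\sqrt2L_0$ or any common Lipschitz constant of the $\psi_i$ in the maximum norm.*

**Corollary 4.3.** *Inequality (3) always holds with $2.55$ in place of $2$. It holds as written in each of the following cases.*

1. *$K=1$, or $L_1\le\frac12$, or $L_1\ge\frac53$.*
2. *The likelihood is the softmax, with any $L_0$ satisfying Assumption 3.1.*
3. *The loss is the truncated regression loss of Wei and Khardon, with $K=2$ and*
$$
\psi_i(m,\lambda)=\tfrac12\min\{(y_i-m)^2,B_m^2\}\min\{e^{-\lambda},B_l\}+\tfrac12\lambda .
$$
*Here $L_0=\sqrt{C_1^2+C_2^2}$, where $C_1=B_mB_l$ and $C_2=\frac12+\frac12B_m^2B_l$ are their Lipschitz constants for the two coordinates.*

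The proofs are in Appendix A.2. We neither prove nor refute (3) for arbitrary likelihoods when $K\ge2$ and $\frac12<L_1<\frac53$.

## 5 Related Work

The scalar contraction principle is due to Ledoux and Talagrand (1991). Meir and Zhang (2003) gave the short proof that replaces one term at a time. Maurer (2016) and Cortes et al. (2016) extended contraction to vector outputs. Lemma 3.3 is a maximum-norm variant of these results and uses the same replacement scheme. It also follows from Maurer's proof by changing one norm estimate, and we do not claim it as a new inequality. Our proof lets a single sign choose between two hypotheses, so no lower bound on a Rademacher sum is needed.

The closest alternative route to Theorem 3.4 goes through Maurer's inequality. One first shows that the expected loss is $L_0$-Lipschitz in $(\mu_i,s_i)$ in the Euclidean norm, and then obtains the factor $\sqrt2L_0(1+L_1)$. This factor is better for large $K$. However, the route needs both the Lipschitz estimate and a Khintchine inequality, and it misses the stated constant when $K=L_1=1$. Our proof omits both ingredients and treats all $K$ together.

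Reparametrization already appears in the proof of Wei and Khardon, where it yields the Lipschitz estimate. We use it to write the loss as an average of deterministic losses. The fact that averaging does not increase Rademacher complexity is standard (Bartlett and Mendelson, 2002).

The reduction from (2) to single outputs is as in Maurer (2016, Section 4.1). Foster and Rakhlin (2019) prove a different maximum-norm inequality with a factor $\sqrt K$. It involves logarithmic factors and the worst-case complexity over datasets, so it does not give (3).

## 6 Conclusion

Once the noise is shared across examples, the Rademacher bound for VIFO follows from two applications of an elementary lemma. This proves the theorem under the usual vector-valued definition and removes its dependence on a false corollary. The same method gives the stated single-output bound for classification and regression. We leave open whether the single-output constant can be lowered from $2.55$ to $2$ for every Lipschitz log-likelihood.

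## A Proofs

### A.1 Proofs in Section 3

**Proof of Lemma 3.3.** Absorb $L$ into $u_i$, so that $L=1$. Fix $i$ and let $\xi=(\sigma_{i1},\dots,\sigma_{id})$. We claim that for every $h:T\to\mathbb R$,
$$
\mathbb E\sup_T\,(h+\sigma_i\phi_i)\le\mathbb E\sup_T\,(h+\langle\xi,u_i\rangle). \tag{5}
$$

Given $t,t'\in T$, put $v=u_i(t)-u_i(t')$. Choose a coordinate $k$ and a fixed sign so that $\pm v_k=\|v\|_\infty$, and let $\theta=\pm\xi_k$. Then $\mathbb E[\theta\langle\xi,v\rangle]=\|v\|_\infty$.

On the right of (5), evaluate the function at $t$ when $\theta=1$ and at $t'$ when $\theta=-1$. These events have indicators $(1\pm\theta)/2$, and both $\theta$ and $\xi$ have mean zero. Hence
$$
\begin{aligned}
\mathbb E\sup_T\,(h+\langle\xi,u_i\rangle)
&\ge\tfrac12\big(h(t)+h(t')+\mathbb E[\theta\langle\xi,v\rangle]\big)\\
&\ge\tfrac12(h+\phi_i)(t)+\tfrac12(h-\phi_i)(t').
\end{aligned}\tag{6}
$$
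Taking the supremum over $t$ and $t'$ gives (5).

Now apply (5) for $i=1,\dots,n$ in turn. Each time, condition on the other signs and let $h$ be the sum of the other $n-1$ terms, whether already replaced or not. ∎

**Proof of Theorem 3.4.** By Assumption 3.1, each $\psi_i$ is $\Lambda$-Lipschitz in the maximum norm with $\Lambda=L_0\sqrt K$. Use (1), move $\mathbb E_\epsilon$ outside the supremum, and apply Lemma 3.3 for each fixed $\epsilon$:
$$
\begin{aligned}
N R_{\rm VIFO}
&\le\mathbb E_\epsilon\mathbb E_\sigma\sup_{W_1,W_2}\sum_i\sigma_i\psi_i(\mu_i+\epsilon\odot s_i)\\
&\le\Lambda\Big(\mathbb E_\sigma\sup_{W_1}\sum_{i,k}\sigma_{ik}\mu_{ik}
+\mathbb E_\epsilon\mathbb E_\sigma\sup_{W_2}\sum_{i,k}\sigma_{ik}\epsilon_ks_{ik}\Big).
\end{aligned}\tag{7}
$$
The expectations exist in $(-\infty,\infty]$, since each supremum is over continuous, integrable functions of $\epsilon$.

The first term in parentheses is $NR(\mathcal H\circ S)$. In the second, $\epsilon_ks_{ik}$ is an $L_1\|\epsilon\|_2$-Lipschitz function of $f_{W_2}(x_i)_k$. Lemma 3.3 with $d=1$ and $n=NK$ bounds this term by $L_1\,\mathbb E\|\epsilon\|_2\cdot NR(\mathcal H\circ S)$. Since $\mathbb E\|\epsilon\|_2\le\sqrt K$,
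$$
R_{\rm VIFO}\le L_0\sqrt K\,(1+L_1\sqrt K)\,R(\mathcal H\circ S)\le2L_0\max\{1,L_1\}K\cdot R(\mathcal H\circ S).\qquad∎
$$

### A.2 Proofs in Section 4

**Proof of Theorem 4.1.** Let $A=\{(a,a+4):a=\pm1\}$. Then
$$
R(A)=\tfrac12\,\mathbb E\big[4\sigma_2+|\sigma_1+\sigma_2|\big]=\tfrac12 .
$$
Define $\phi$ on the union $P$ of the cubes $\{-1,1\}^3$ and $\{3,5\}^3$ by
$$
\phi(a,b,c)=a+bc,\qquad \phi(a+4,b+4,c+4)=b+ac,\qquad a,b,c\in\{-1,1\}.
$$
Within a cube, changing one coordinate moves the point by $2$ and changes $\phi$ by $2$. Points in different cubes are at $\ell_1$ distance at least $6$, and their values differ by at most $4$. Thus $\phi$ is 1-Lipschitz on $P$. The formula $x\mapsto\min_{p\in P}\{\phi(p)+\|x-p\|_1\}$ of McShane (1934) extends it to $\mathbb R^3$ with the same constant.

The set $\phi(A^3)$ consists of the vectors $(a+bc,\ b+ac)$. The choice $(a,b,c)=(\sigma_1,\sigma_2,\sigma_1\sigma_2)$ gives the vector $(2\sigma_1,2\sigma_2)$. Therefore $R(\phi(A^3))\ge\frac12\cdot4=2$. ∎

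**Proof of Theorem 4.2.** The derivation of (7) applies to any maximum-norm Lipschitz constant $\Lambda$.

To obtain (7) with $\Lambda=\sqrt2L_0$, we follow Maurer (2016) and use the inequality of Szarek (1976): for every $v\in\mathbb R^d$ and uniform $\xi\in\{-1,1\}^d$,
$$
\mathbb E|\langle\xi,v\rangle|\ge\|v\|_2/\sqrt2 .
$$
In (6), let $\theta$ be the sign of $\langle\xi,v\rangle$, with $\theta=\xi_1$ when the inner product vanishes. This is an odd function of $\xi$, so it has mean zero, and $\mathbb E[\theta\langle\xi,v\rangle]\ge\|v\|_2/\sqrt2$. Thus Lemma 3.3 also holds with $\|\cdot\|_2/\sqrt2$ in place of $\|\cdot\|_\infty$. This gives (7) with $\Lambda=\sqrt2L_0$.

Now bound each supremum in (7) by the sum over $k$ of separate suprema. The $k$-th mean term equals $NR_k$. By Lemma 3.3 with $d=1$, the $k$-th noise term is at most $L_1\,\mathbb E|\epsilon_k|\,NR_k=\gamma L_1NR_k$. Summing over $k$ gives (4). ∎

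This proof uses only the Lipschitz property of the $\psi_i$, so (4) also applies when they are not negative log-likelihoods.

**Proof of Corollary 4.3.** Write $M=\max\{1,L_1\}$. We use $R(A+B)\le R(A)+R(B)$ and $R(-A)=R(A)$, which follow directly from the definition. The general claim follows from (4), since $\sqrt2(1+\gamma)<2.55$.

*Case 1.* For $K=1$, take $\Lambda=L_0$ in (4). If $L_1\le\frac12$ or $L_1\ge\frac53$, then $1+\gamma L_1\le1.4M$. Take $\Lambda=\sqrt2L_0$ and note that $1.4\sqrt2<2$.

*Case 2.* We may assume $K\ge2$. The gradient of $-\log p(y|z)$ is $\mathrm{softmax}(z)-e_y$. For $j\ne y$, it tends to $e_j-e_y$ as $z_j\to\infty$. Hence Assumption 3.1 forces $L_0\ge\sqrt2$. In particular, the value $1$ given in the original appendix is not valid in the Euclidean norm.

Since the noise has mean zero,
$$
l(W,(x_i,y_i))=\mathbb E_\epsilon\log\sum_k e^{\mu_{ik}+\epsilon_ks_{ik}}-\mu_{i,y_i}.
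$$
The function $z\mapsto\log\sum_ke^{z_k}$ is 1-Lipschitz in the maximum norm. By (4), the first term has complexity at most $(1+\gamma L_1)Kr$. By Lemma 3.3, the second has complexity at most $R(\mathcal H\circ S)\le Kr$. Therefore
$$
R_{\rm VIFO}\le(2+\gamma L_1)Kr\le2.8\,MKr\le2L_0MKr .
$$

*Case 3.* Fix $\epsilon$ and write $(m_i,\lambda_i)=\mu_i+\epsilon\odot s_i$. Let $\rho_1$ and $\rho_2$ be the complexities of the sets of vectors $(m_i)_i$ and $(\lambda_i)_i$ as $W$ varies. Subadditivity and Lemma 3.3 give $\rho_k\le(1+L_1|\epsilon_k|)r$. Put
$$
U_i=\min\{(y_i-m_i)^2/B_m^2,\,1\},\qquad V_i=\min\{e^{-\lambda_i}/B_l,\,1\}.
$$
Both lie in $[0,1]$. The first is $(2/B_m)$-Lipschitz in $m_i$ and the second is 1-Lipschitz in $\lambda_i$. Moreover,
$$
\psi_i(m_i,\lambda_i)=\tfrac12B_m^2B_l\Big[\tfrac14(U_i+V_i)^2-\tfrac14(U_i-V_i)^2\Big]+\tfrac12\lambda_i .
$$
The map $x\mapsto x^2/4$ is 1-Lipschitz on $[0,2]$ and $\frac12$-Lipschitz on $[-1,1]$. By subadditivity and Lemma 3.3 with $d=1$, the loss for this $\epsilon$ has complexity at most
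$$
\tfrac12B_m^2B_l\cdot\tfrac32\Big(\frac{2\rho_1}{B_m}+\rho_2\Big)+\tfrac12\rho_2\le\tfrac32(C_1\rho_1+C_2\rho_2).
$$
Average over $\epsilon$, as in the first line of (7), and use $C_1+C_2\le\sqrt2L_0$:
$$
R_{\rm VIFO}\le\tfrac32(C_1+C_2)(1+\gamma L_1)\,r\le2.7\sqrt2\,L_0Mr\le4L_0Mr .
$$
This is (3) with $K=2$. ∎
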